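\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\kk}{\Bbbk}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\vect}[1]{\mathbf{#1}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title[Singular subspaces and two condition numbers]{A global error bound for singular subspaces from two condition numbers, and its extremal examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The condition number $\kappa$ of a singular subspace, computed by Sun and by Vannieuwenhoven, describes the effect of infinitesimal perturbations in the Frobenius norm. We consider two real or complex matrices $A$ and $B$ at any distance, and their left singular subspaces for a common, arbitrary index set. We bound $\|A-B\|_F$ from below in terms of all principal angles and upper bounds on $\kappa(A)$ and $\kappa(B)$. For consecutive singular values of square matrices, this bound is the exact infimum for every pair of subspaces. It implies that the chordal distance is at most $\|A-B\|_F$ times the harmonic mean of $\kappa(A)$ and $\kappa(B)$. The Procrustes and Grassmann distances satisfy the same bound with extra factors $\sqrt2$ and $\pi/2$. These three bounds are optimal for every pair of upper bounds on the condition numbers, provided that the subspace is not the column space of a tall matrix or its complement.
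\end{abstract}

\maketitle

\section{Introduction}

Let $A=U\Sigma V^H$ be a full singular value decomposition (SVD) of $A\in\kk^{m\times n}$, where $\kk=\RR$ or $\CC$. List the singular values as $\sigma_1\ge\cdots\ge\sigma_m\ge0$, appending zeros if $m>n$. A nonempty proper subset $J\subset\{1,\ldots,m\}$ selects columns of $U$. They span a \emph{left singular subspace}, which we identify with its orthogonal projector $P_J(A)$. This projector does not depend on the choice of SVD if no selected singular value equals an unselected one. Right singular subspaces are obtained by passing to $A^H$.

Sun \cite{Sun1996} determined the first-order sensitivity of such subspaces. Vannieuwenhoven \cite[Theorem 1]{V2022} derived it as a condition number in the sense of Rice \cite{Rice1966}, for both fields and all index sets:
\begin{equation}\label{eqn_kappa}
 \kappa_J(A)=\max_{i\in J,\; j\notin J}\frac{\sqrt{\sigma_i^2+\sigma_j^2}}{|\sigma_i^2-\sigma_j^2|},
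\end{equation}
with the value $\infty$ if a denominator vanishes. When it is finite, \cite[Corollary 1]{V2022} gives
\begin{equation}\label{eqn_first_order}
 d\bigl(P_J(A),P_J(B)\bigr)\le(1+o(1))\,\kappa_J(A)\,\|A-B\|_F\qquad\text{as }B\to A,
\end{equation}
where $d$ may equally be the chordal, Procrustes, or Grassmann distance.

The term $o(1)$ cannot be deleted. Integrating \eqref{eqn_first_order} from $A$ to $B$ does not settle the matter either, because the segment between two well-conditioned matrices can contain an ill-posed one. So how far can \eqref{eqn_first_order} be improved if the condition number is known only at the two ends?

The classical bounds for finite perturbations use other data. The $\sin\Theta$ theorems of Davis and Kahan \cite{DK1970} and of Wedin \cite{Wedin1972} need a gap between the selected spectrum of one matrix and the unselected spectrum of the other. Both such gaps can vanish for well-conditioned matrices, as for the spectra $(3,2,1)$ and $(4,3,2)$ with $J=\{2\}$. The $\sin2\Theta$ theorem \cite{DK1970,Seelmann} uses the gap of one Hermitian matrix only, but it does not distinguish an angle $\theta$ from $\frac\pi2-\theta$. For real symmetric matrices with eigenvalue gap $\delta_A$, Yu, Wang, and Samworth \cite{YWS2015} bound the chordal distance by $2\|A-B\|_F/\delta_A$ when $J$ is an interval, and Chandak and Yun \cite[Theorem 3.2]{CY2026} allow any $J$. The version in \cite{YWS2015} for singular subspaces also involves $\sigma_1$. Separate bounds for left and right subspaces were given in \cite{DM2002,CZ2018,LW2020}. Those of Cai and Zhang \cite{CZ2018} assume an inequality between blocks of the perturbed matrix, and their optimality is up to constant factors.

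Two results are closer to our question. For nonsingular square matrices, Li \cite{Li1995} bounded the change in the unitary polar factor by $2\|A-B\|_F/(\sigma_{\min}(A)+\sigma_{\min}(B))$. For \emph{dominant} eigenspaces of \emph{Hermitian} matrices, adding two copies of a known trace inequality \cite[Theorem 3.1]{Li2026} bounds the chordal distance by $\sqrt2\|A-B\|_F/(\delta_A+\delta_B)$. We claim no novelty for this special case.

Here we prove a lower bound on $\|A-B\|_F$ that holds for every index set, uses exactly the condition number \eqref{eqn_kappa}, and accounts for each principal angle separately (Theorem \ref{thm_main}). Matching examples exist whenever the number of nonzero angles does not exceed a combinatorial quantity attached to $J$ (Theorem \ref{thm_sharp}). This is no restriction when $J$ is an interval and $m\le n$. As a consequence, \eqref{eqn_first_order} holds in the chordal distance for all $A$ and $B$ with finite condition numbers, without $o(1)$, once $\kappa_J(A)$ is replaced by the harmonic mean of $\kappa_J(A)$ and $\kappa_J(B)$. The three distances, which share one condition number, have different optimal global constants (Corollary \ref{cor_harmonic}).

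\subsection*{Notation}
We write $[k]=\{1,\ldots,k\}$ and $r=\min\{m,n\}$. The cardinality of $J$ is $\sharp J$, and $S_J$ is the diagonal projector onto the coordinates in $J$. Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $[X,Y]=XY-YX$. The index set is called $\pi$ in \cite{V2022}; here $\pi$ is the usual constant.

\section{Statement of the results}

Call $k\in[m-1]$ a \emph{cut} of $J$ if exactly one of $k$ and $k+1$ lies in $J$, and let $\partial J$ be the set of cuts. We assume throughout that no cut exceeds $n$, since otherwise $\kappa_J$ is infinite everywhere.

Let $P$ and $P'$ be orthogonal projectors of equal rank, with vector of principal angles $\boldsymbol\theta=(\theta_j)$. Their chordal, Procrustes, and Grassmann distances are
\[
 d^c(P,P')=\|\sin\boldsymbol\theta\|,\qquad
 d^P(P,P')=\|2\sin(\boldsymbol\theta/2)\|,\qquad
 d^G(P,P')=\|\boldsymbol\theta\|.
\]

Fix $\alpha>0$ and $0\le\beta\le\alpha$. We study pairs $A,B\in\kk^{m\times n}$ with
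\begin{equation}\label{eqn_hyp}
 \kappa_J(A)\le\alpha^{-1}\qquad\text{and}\qquad\kappa_J(B)\le\beta^{-1}.
\end{equation}
If $\beta=0$, then $B$ is arbitrary. Put $s_0=\frac{\alpha-\beta}{2\alpha}$ and, for $0\le s\le1$,
\begin{equation}\label{eqn_f}
\begin{split}
 f(s)=f_{\alpha,\beta}(s)&:=\frac14\min_{\beta\le b\le\alpha}\bigl((1-s)(\alpha-b)^2+s(\alpha+b)^2\bigr)\\
 &\phantom{:}=\begin{cases}
 \alpha^2s(1-s)&\text{if }s\le s_0,\\
 \frac14(\alpha-\beta)^2+\alpha\beta s&\text{if }s\ge s_0.
 \end{cases}
\end{split}
\end{equation}
The minimum is attained at $b=\max\{\beta,\alpha(1-2s)\}$. Being a minimum of affine functions, $f$ is concave. Finally, set
\[
 F(P,P'):=\sum_j f(\sin^2\theta_j).
\]

Choose any full SVDs $A=U\Sigma V^H$ and $B=U'\Sigma'V'^H$ with nonincreasing singular values. For $K\subset[m]$, write $P_K=US_KU^H$ and $P_K'=U'S_KU'^H$. The first step replaces $J$ by the dominant subspaces at its cuts.

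\begin{lemma}[Reduction to dominant subspaces]\label{lem_reduction}
For all unitary $U$ and $U'$,
\[
 F(P_J,P_J')\le\sum_{k\in\partial J}F(P_{[k]},P_{[k]}').
\]
\end{lemma}

The main result bounds the whole sum on the right, with no loss in the number of cuts.

\begin{theorem}[Lower bound on the distance]\label{thm_main}
If $A,B\in\kk^{m\times n}$ satisfy \eqref{eqn_hyp}, then
\[
 \|A-B\|_F^2\ge\sum_{k\in\partial J}F(P_{[k]},P_{[k]}')\ge F(P_J,P_J').
\]
\end{theorem}

Say that $i<i'$ are \emph{neighbors} if exactly one cut $k$ satisfies $i\le k<i'$. Let $\nu(J)$ be the largest number of disjoint pairs of neighbors in $[r]$.

\begin{theorem}[Extremal examples]\label{thm_sharp}
Let $P,P'\in\kk^{m\times m}$ be orthogonal projectors of rank $\sharp J$ with at most $\nu(J)$ nonzero principal angles. Then
\[
 \inf\|A-B\|_F^2=F(P,P'),
\]
where the infimum is over all $A,B\in\kk^{m\times n}$ with finite condition numbers that satisfy \eqref{eqn_hyp}, $P_J(A)=P$, and $P_J(B)=P'$.
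\end{theorem}

\begin{remark}\label{rem_nu}
If $J\subset[r]$ is an interval, then $\nu(J)=\min\{\sharp J,r-\sharp J\}$. There are never more than $\min\{\sharp J,m-\sharp J\}$ nonzero angles. For such $J$, Theorem \ref{thm_sharp} therefore covers \emph{all} pairs $P,P'$ if $m\le n$ or $2\sharp J\le n$. For general $J$, we have $\nu(J)\ge1$ unless $m>n$ and $J$ or its complement equals $[n]$. The infimum for more than $\nu(J)$ nonzero angles is not determined here.
\end{remark}

\begin{remark}
Multiplying $A$ and $B$ by a number greater than one preserves \eqref{eqn_hyp} and the subspaces. For $P\ne P'$ as in Theorem \ref{thm_sharp}, every value above $F(P,P')$ is thus taken by $\|A-B\|_F^2$. In this range, \eqref{eqn_hyp} imposes no further relation between $\|A-B\|_F$ and the angles, apart from the question of equality.
\end{remark}

We record three consequences. The first answers the question in the introduction. Let $C_c=1$, $C_P=\sqrt2$, and $C_G=\pi/2$.

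\begin{corollary}[Harmonic mean bound]\label{cor_harmonic}
For all $A,B\in\kk^{m\times n}$ with finite condition numbers and $\star\in\{c,P,G\}$,
\begin{equation}\label{eqn_harmonic}
 d^\star\bigl(P_J(A),P_J(B)\bigr)\le C_\star\,\frac{2\kappa_J(A)\kappa_J(B)}{\kappa_J(A)+\kappa_J(B)}\,\|A-B\|_F.
\end{equation}
If $\nu(J)\ge1$, then over either field and for all $L,L'>0$,
\[
 \sup_{\substack{\kappa_J(A)\le L,\ \kappa_J(B)\le L',\\ A\ne B}}
 \frac{d^\star\bigl(P_J(A),P_J(B)\bigr)}{\|A-B\|_F}=C_\star\,\frac{2LL'}{L+L'}.
\]
\end{corollary}

Letting $B\to A$ in the chordal case recovers \eqref{eqn_first_order}. Taking $L=L'$ shows that, if $\nu(J)\ge1$, the Lipschitz constant of $P_J$ on the set $\{\kappa_J\le L\}$ is exactly $L$, $\sqrt2L$, or $\frac\pi2L$, depending on the distance.

Second, the case $\beta=0$ is a $\sin2\Theta$ theorem that does not lose track of large angles.

\begin{corollary}[One condition number]\label{cor_one}
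If $\kappa_J(A)<\infty$, then for every $B$ and every choice of its SVD, the angles between $P_J$ and $P_J'$ satisfy
\[
 \sum_j\sin^2\bigl(2\min\{\theta_j,\tfrac\pi4\}\bigr)\le4\,\kappa_J(A)^2\,\|A-B\|_F^2.
\]
\end{corollary}

Third, there is a counterpart for eigenspaces. For a Hermitian matrix $A$ with eigenvalues $\lambda_1\ge\cdots\ge\lambda_m$, let $\delta_A=\min_{i\in J,\,j\notin J}|\lambda_i-\lambda_j|$.

\begin{corollary}[Hermitian matrices]\label{cor_hermitian}
Let $A,B\in\kk^{m\times m}$ be Hermitian with $\delta_A>0$ and $\delta_A\ge\delta_B$. The angles between the spans of their eigenvectors indexed by $J$ satisfy
\[
 \|A-B\|_F^2\ge2\sum_jf_{\delta_A,\delta_B}(\sin^2\theta_j)\ge\frac{(\delta_A+\delta_B)^2}{2}\,\|\sin\boldsymbol\theta\|^2.
\]
\end{corollary}

\section{Illustration in an example}

Take the $6\times5$ matrix $A$ with diagonal $(4,2,1,0.99,0)$ and zeros elsewhere from \cite[Section 3]{V2022}. Let $J=\{3\}$, so that $\kappa_J(A)\approx70.71$. Let $B_t$ have the diagonal
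\[
 (4,\;2,\;1-t,\;0.99+t,\;0),\qquad 0.005<t\le0.01.
\]
The third left singular vectors of $A$ and $B_t$ are orthogonal. Hence $d^c=1$, $d^P=\sqrt2$, and $d^G=\pi/2$, while $\|A-B_t\|_F=\sqrt2\,t$.

For $t=0.006$ we have $\kappa_J(B_t)\approx353.55$. The first-order estimate $\kappa_J(A)\|A-B_t\|_F\approx0.60$ is smaller than the actual error. The larger condition number gives $3.00$, and the geometric mean of the two gives $1.34$. The harmonic mean is about $117.85$, and \eqref{eqn_harmonic} bounds the chordal distance by approximately $1.00001$.

For $t=0.01$ the two condition numbers are equal, and the matrix halfway between $A$ and $B_t$ has an infinite one. The chordal bound is again approximately $1.00001$. The Procrustes and Grassmann distances exceed this number by almost exactly $C_P$ and $C_G$.

\section{Proof of Lemma \ref{lem_reduction}}

Let $W=U^HU'$. We use the following consequence of the CS decomposition \cite{SS1990}, here and in the next section. For $K\subset[m]$, the nonzero singular values of each of the submatrices $W_{K,K^c}$ and $W_{K^c,K}$ are the sines of the nonzero angles between $P_K$ and $P_K'$. Up to sign, these two submatrices are the only nonzero blocks of $[S_K,W]$.

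For $Z\in\kk^{m\times m}$, let $\Gamma_k(Z)$ be the corner formed by the rows $1,\ldots,k$ and the columns $k+1,\ldots,m$. These overlapping corners can be compressed simultaneously. The argument is the sequential truncation familiar from the TT-SVD of Oseledets \cite{Oseledets2011}.

\begin{lemma}\label{lem_truncation}
Let $r_k\ge0$, $k\in\partial J$, be integers. There is a matrix $\widetilde Z$, differing from $Z$ only strictly above the diagonal, such that $\rank\Gamma_k(\widetilde Z)\le r_k$ for all $k\in\partial J$ and
\[
 \|Z-\widetilde Z\|_F^2\le\sum_{k\in\partial J}\sum_{j>r_k}\sigma_j\bigl(\Gamma_k(Z)\bigr)^2.
\]
\end{lemma}
\begin{proof}
Visit the cuts in increasing order. At $k$, replace the corner $\Gamma_k$ of the current matrix by its SVD truncated to at most $r_k$ terms. Let $E_k\in\kk^{m\times m}$ be the matrix that is subtracted.

This step multiplies $\Gamma_k$ from the left by an orthogonal projector. It therefore does the same to each $\Gamma_{k'}$ with $k'>k$, whose singular values cannot increase. It follows that $\|E_k\|_F^2\le\sum_{j>r_k}\sigma_j(\Gamma_k(Z))^2$ for every $k$.

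The step can also be written as a multiplication of $\Gamma_k$ from the right by a projector. It then acts from the right on each $\Gamma_{k'}$ with $k'<k$. Thus, once a corner has been truncated, its column space can only shrink. This gives the rank bounds.

The columns of $\Gamma_k(E_k)$ are orthogonal to the column space that is retained at step $k$. So $E_k$ is Frobenius-orthogonal to the result of that step and of every later step, and hence to every later $E_{k'}$. Pythagoras' theorem gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_reduction}]
Let $s_j$ and $s_{k,j}$, each nonincreasing in $j\ge1$, be the squared sines of the angles for $J$ and $[k]$, respectively. By \eqref{eqn_f},
\[
 f(s)=\alpha\beta\min\{s,1\}+2\alpha^2\int_0^{s_0}\min\{s,\tau\}\,\mathrm d\tau.
\]
It therefore suffices to prove, for each $\tau>0$, that
\begin{equation}\label{eqn_threshold}
 \sum_j\min\{s_j,\tau\}\le\sum_{k\in\partial J}\sum_j\min\{s_{k,j},\tau\}.
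\end{equation}
Let $r_k=\sharp\{j\mid s_{k,j}>\tau\}$. Apply Lemma \ref{lem_truncation} to $W$, and then apply its transposed version below the diagonal. We obtain $\widetilde W$ with
\[
 \rank[S_{[k]},\widetilde W]\le2r_k\quad(k\in\partial J),\qquad
 \|W-\widetilde W\|_F^2\le2\sum_{k\in\partial J}\sum_{j>r_k}s_{k,j}.
\]
Up to a multiple of the identity, $S_J$ is a signed sum of the $S_{[k]}$ with $k\in\partial J$. Hence $Y=[S_J,\widetilde W]$ has rank at most $2\sum_kr_k$. For $X=[S_J,W]$, an entrywise comparison gives $\|X-Y\|_F\le\|W-\widetilde W\|_F$. By the Eckart--Young theorem,
\begin{align*}
 2\sum_j\min\{s_j,\tau\}=\sum_j\min\{\sigma_j(X)^2,\tau\}
 &\le\tau\rank Y+\|X-Y\|_F^2\\
 &\le2\sum_{k\in\partial J}\Bigl(\tau r_k+\sum_{j>r_k}s_{k,j}\Bigr).
\end{align*}
This is \eqref{eqn_threshold}.
\end{proof}

\section{Proof of Theorem \ref{thm_main}}

Only the first inequality remains to be proved. Let $\sigma_i$ and $\mu_l$, for $i,l\in[m]$, be the singular values of $A$ and $B$, and let $W=U^HU'=(w_{il})$. The five subsections carry out these steps:
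\begin{enumerate}
 \item derive three inequalities for the gap function behind \eqref{eqn_kappa};
 \item bound $2\|A-B\|_F^2$ from below by a weighted sum of the $|w_{il}|^2$;
 \item assign to each cut a share of each weight;
 \item show that the shares sum to at most the weight; and
 \item show that the shares of the cut $k$ account for $2F(P_{[k]},P_{[k]}')$.
\end{enumerate}
Working with the doubly stochastic matrix $(|w_{il}|^2)$ is an idea of Hoffman and Wielandt \cite{HW1953}. The difficulty here is that the gaps of $A$ and $B$ can lie in any position relative to each other. Step 3 deals with this.

\subsection{The gap function}
For $x,y\ge0$, define
\[
 g(x,y)=\begin{cases}
 \dfrac{x^2-y^2}{\sqrt{x^2+y^2}}&\text{if }x>y,\\
 0&\text{otherwise}.
 \end{cases}
\]
This function is continuous, homogeneous of degree one, nondecreasing in $x$, and nonincreasing in $y$. Hence $\kappa_J(A)^{-1}=\min_{k\in\partial J}g(\sigma_k,\sigma_{k+1})$, and \eqref{eqn_hyp} says that
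\begin{equation}\label{eqn_gaps}
 g(\sigma_k,\sigma_{k+1})\ge\alpha\quad\text{and}\quad g(\mu_k,\mu_{k+1})\ge\beta\qquad\text{for all }k\in\partial J.
\end{equation}

\begin{lemma}\label{lem_gap}
The following hold for nonnegative arguments.
\begin{enumerate}
 \item[(a)] If $x\ge x'\ge y'\ge y$, then $g(x,y')+g(x',y)\ge g(x,y)+g(x',y')$. Moreover, $g(x,z)+g(z,y)\ge g(x,y)$ for all $x,y,z$.
 \item[(b)] If $x\ge x'$ and $y'\ge y$, then $g(x,y)^2+g(x',y')^2\ge g(x,y')^2+g(x',y)^2$.
 \item[(c)] If $x\ge z\ge y$, $a=g(x,z)$, and $e=g(z,y)$, then
 \[g(x,y)^2\ge a^2+e^2+\min\{a^2,e^2\}.\]
\end{enumerate}
\end{lemma}
\begin{proof}
For $x>y$, differentiation gives
\[
 \partial_x\partial_y\,g=\frac{3xy(x^2-y^2)}{(x^2+y^2)^{5/2}}\ge0,\qquad
 \partial_x\partial_y\,(g^2)=-\frac{32x^3y^3}{(x^2+y^2)^3}.
\]
Integrating the first formula over $[x',x]\times[y,y']$ proves the first claim in (a). The second claim is the case $x'=y'=z$ if $y\le z\le x$, and follows from monotonicity otherwise.

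Since $g^2$ and its gradient vanish on the diagonal, the second formula yields
\[
 g(x,y)^2=\iint_{T(x,y)}\frac{32\xi^3\eta^3}{(\xi^2+\eta^2)^3}\,\mathrm d\xi\,\mathrm d\eta,\qquad
 T(x,y)=\{(\xi,\eta)\mid y\le\eta\le\xi\le x\}.
\]
In (b), the sets $T(x,y')$ and $T(x',y)$ lie in $T(x,y)$ and intersect in $T(x',y')$. This proves (b).

In (c), the excess $g(x,y)^2-a^2-e^2$ is the integral of the same density over $[z,x]\times[y,z]$. It does not increase when $x$ or $y$ moves toward $z$. We may thus assume that $a=e$, without changing $\min\{a,e\}$. The case $a=e=0$ is trivial, so scale to $a=e=1$. Then $x^2$ and $y^2$ are the two roots $t$ of $(t-z^2)^2=t+z^2$. This gives $x^2+y^2=2z^2+1$ and $(x^2-y^2)^2=8z^2+1$. As $z=g(z,0)\ge e=1$, we conclude that
\[
 g(x,y)^2=\frac{8z^2+1}{2z^2+1}\ge3.\qedhere
\]
\end{proof}

\subsection{From the norm to a weighted sum}
Put $\psi_{il}=g(\sigma_i,\mu_l)^2+g(\mu_l,\sigma_i)^2$, in which at most one term is nonzero. We claim that
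\begin{equation}\label{eqn_weighted}
 2\|A-B\|_F^2\ge\sum_{i,l=1}^m\psi_{il}\,|w_{il}|^2.
\end{equation}
This is a residual computation of the kind used for Wedin's theorem \cite{Wedin1972,SS1990}. Let $E=A-B$, so that $AA^H-BB^H=AE^H+EB^H$. Let $\vect u_i,\vect v_i,\vect u_l',\vect v_l'$ be the columns of $U,V,U',V'$, with $\vect v_i=\vect v_i'=0$ for $i>n$. Then
\[
 (\sigma_i^2-\mu_l^2)\,w_{il}=\sigma_i\,\vect v_i^HE^H\vect u_l'+\mu_l\,\vect u_i^HE\vect v_l'.
\]
The Cauchy--Schwarz inequality gives $\psi_{il}|w_{il}|^2\le|\vect v_i^HE^H\vect u_l'|^2+|\vect u_i^HE\vect v_l'|^2$, which also holds if $\sigma_i=\mu_l=0$. Summing over $i$ and $l$ proves \eqref{eqn_weighted}.

\subsection{Sharing the weights among the cuts}
Let $\omega=\frac12(\alpha-\beta)^2$. For $d\ge0$, define
\begin{align*}
 p(d)&=\min\{d^2,\omega\},\qquad q(d)=\min\{d^2,\alpha^2\},\\
 q^*(d)&=\max\bigl\{q(d),\ \min\{d^2,\alpha^2+\beta^2\}-\omega\bigr\}.
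\end{align*}
These functions satisfy
\begin{equation}\label{eqn_caps}
 0\le p(d)\le q(d)\le q^*(d)\le\min\{d^2,2\alpha^2\}.
\end{equation}
For $k\in\partial J$ and $i,l\in[m]$, let
\[
 d=d_k(i,l)=\begin{cases}
 g(\sigma_k,\mu_l)&\text{if }i\le k,\\
 g(\mu_l,\sigma_{k+1})&\text{if }i>k.
 \end{cases}
\]
The \emph{share} of the cut $k$ in the weight $\psi_{il}$ is
\[
 c_k(i,l)=\begin{cases}
 p(d)&\text{if }i,l\le k\text{ or }i,l>k,\\
 q^*(d)&\text{if }i\le k<l\text{ and }\mu_{k+1}\le\sigma_{k+1},\\
 q^*(d)&\text{if }l\le k<i\text{ and }\mu_k\ge\sigma_k,\\
 q(d)&\text{otherwise}.
 \end{cases}
\]
The larger function $q^*$ is used only when the gap of $B$ at $k$ reaches or passes an end of the gap of $A$ at $k$.

\subsection{Summing the shares}

\begin{lemma}\label{lem_budget}
For all $i,l\in[m]$, we have $\sum_{k\in\partial J}c_k(i,l)\le\psi_{il}$.
\end{lemma}
\begin{proof}
Suppose first that $\sigma_i\ge\mu_l$. If $k<i$, then $\sigma_{k+1}\ge\mu_l$ and so $d_k(i,l)=0$. Only the cuts with $k\ge i$ and $\sigma_k>\mu_l$ can contribute, and we may assume that there is one. List them as $k_1>\cdots>k_N$, and write $\hat d_j=g(\sigma_{k_j},\mu_l)$ and $\hat c_j=c_{k_j}(i,l)$. Since $\hat d_N^2\le\psi_{il}$, it suffices to prove
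\begin{equation}\label{eqn_induction}
 \hat c_1+\cdots+\hat c_j\le\hat d_j^2\qquad(1\le j\le N).
\end{equation}
For $j=1$, this follows from \eqref{eqn_caps}. For $j\ge2$, put $e_j=g(\sigma_{k_j+1},\mu_l)$. We have $\sigma_{k_j+1}\ge\sigma_{k_{j-1}}>\mu_l$, so \eqref{eqn_gaps} and Lemma \ref{lem_gap}(c) give
\begin{equation}\label{eqn_growth}
 e_j\ge\hat d_{j-1}\qquad\text{and}\qquad\hat d_j^2\ge\alpha^2+e_j^2+\min\{\alpha^2,e_j^2\}.
\end{equation}
If $j\ge3$, then $e_j\ge\hat d_{j-1}\ge\alpha$, and hence $\hat d_j^2\ge\hat d_{j-1}^2+2\alpha^2\ge\hat d_{j-1}^2+\hat c_j$. By induction, only the case $j=2$ remains.

That case follows from \eqref{eqn_growth} if $\hat c_2\le\alpha^2$. Otherwise, the definition of the shares forces
\[
 \hat c_2=\min\{\hat d_2^2,\alpha^2+\beta^2\}-\omega\qquad\text{and}\qquad\mu_{k_2+1}\le\sigma_{k_2+1}.
\]
If $i$ and $l$ are on the same side of the cut $k_1$, then $\hat c_1\le\omega$, and so $\hat c_1+\hat c_2\le\hat d_2^2$. If they are not, then $l>k_1$ and
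\[
 \sigma_{k_2+1}\ge\mu_{k_2+1}\ge\mu_{k_1}\ge\mu_{k_1+1}\ge\mu_l.
\]
Thus $e_2\ge\beta$ by \eqref{eqn_gaps}. Now \eqref{eqn_growth} gives $\hat d_2^2\ge\hat d_1^2+\alpha^2+\beta^2\ge\hat c_1+\hat c_2$.

Suppose next that $\sigma_i<\mu_l$. The cuts that can contribute are now those with $k<i$ and $\sigma_{k+1}<\mu_l$. List them as $k_1<\cdots<k_N$, and put $\hat d_j=g(\mu_l,\sigma_{k_j+1})$ and $e_j=g(\mu_l,\sigma_{k_j})$. Again $\hat d_N^2\le\psi_{il}$, and \eqref{eqn_growth} holds for $j\ge2$. The proof of \eqref{eqn_induction} is unchanged, except for the reason why $e_2\ge\beta$ in the last case. There, $\hat c_2>\alpha^2$ forces $\mu_{k_2}\ge\sigma_{k_2}$, and we have $l\le k_1$. Hence
\[
 \mu_l\ge\mu_{k_1}\ge\mu_{k_1+1}\ge\mu_{k_2}\ge\sigma_{k_2},
\]
which gives $e_2\ge\beta$.
\end{proof}

\subsection{Recovering the principal angles}
Fix a cut $k$. For a given $l$, the share $c_k(i,l)$ depends only on the side of $k$ on which $i$ lies. Denote it by $p_l$ if $i$ is on the same side as $l$, and by $q_l$ otherwise. Let
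\[
 h_l(s)=(1-s)\,p_l+s\,q_l.
\]

\begin{lemma}\label{lem_pair}
If $l\le k<l'$, then $h_l(s)+h_{l'}(s)\ge2f(s)$ for $0\le s\le1$.
\end{lemma}
\begin{proof}
Let $u=g(\sigma_k,\mu_{l'})$ and $v=g(\mu_l,\sigma_{k+1})$. Put $\bar u=\min\{u,\alpha\}$, $\bar v=\min\{v,\alpha\}$, and
\[
 b=\max\{\beta,\ \bar u+\bar v-\alpha\}\in[\beta,\alpha].
\]
By \eqref{eqn_f}, it suffices to show that
\begin{equation}\label{eqn_endpoints}
 p_l+p_{l'}\ge\tfrac12(\alpha-b)^2\qquad\text{and}\qquad q_l+q_{l'}\ge\tfrac12(\alpha+b)^2.
\end{equation}

We have $p_l=p(x)$ and $p_{l'}=p(y)$, where $x=g(\sigma_k,\mu_l)$ and $y=g(\mu_{l'},\sigma_{k+1})$. The second claim in Lemma \ref{lem_gap}(a) gives $x\ge\alpha-\bar v$ and $y\ge\alpha-\bar u$. Hence $x+y\ge\alpha-b$, and $x^2+y^2\ge\frac12(\alpha-b)^2$. Since also $\omega\ge\frac12(\alpha-b)^2$, the first inequality in \eqref{eqn_endpoints} follows.

If $\bar u+\bar v\ge\alpha+\beta$, then $\bar u+\bar v=\alpha+b$, and the second inequality follows from $q_l+q_{l'}\ge\bar v^2+\bar u^2$. Assume therefore that $\bar u+\bar v<\alpha+\beta$, so $b=\beta$. By \eqref{eqn_gaps} and monotonicity, $g(\mu_l,\mu_{l'})\ge\beta$ and
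\begin{align*}
 u<\alpha&\implies\mu_{l'}>\sigma_{k+1},& u<\beta&\implies\mu_k>\sigma_k,\\
 v<\alpha&\implies\mu_l<\sigma_k,& v<\beta&\implies\mu_{k+1}<\sigma_{k+1}.
\end{align*}
If both $u$ and $v$ were smaller than $\alpha$, then $\sigma_k>\mu_l\ge\mu_{l'}>\sigma_{k+1}$. Lemma \ref{lem_gap}(a) would give $\bar u+\bar v=u+v\ge\alpha+\beta$, a contradiction. Two cases are left.

Suppose that $u\ge\alpha$ and $v<\beta$. Then $\sigma_k>\mu_l$ and $\sigma_{k+1}>\mu_{k+1}\ge\mu_{l'}$. In particular, $q_{l'}=q^*(u)$. Lemma \ref{lem_gap}(b) gives
\[
 u^2+v^2\ge g(\sigma_k,\sigma_{k+1})^2+g(\mu_l,\mu_{l'})^2\ge\alpha^2+\beta^2.
\]
Consequently,
\[
 q_l+q_{l'}\ge v^2+\min\{u^2,\alpha^2+\beta^2\}-\omega\ge\alpha^2+\beta^2-\omega=\tfrac12(\alpha+\beta)^2.
\]

Suppose that $v\ge\alpha$ and $u<\beta$. Then $\mu_l\ge\mu_k>\sigma_k$ and $\mu_{l'}>\sigma_{k+1}$, so $q_l=q^*(v)$. Lemma \ref{lem_gap}(b) again gives $u^2+v^2\ge\alpha^2+\beta^2$, and the last display holds with $u$ and $v$ exchanged.
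\end{proof}

The functions $h^+=\min_{l\le k}h_l$ and $h^-=\min_{l>k}h_l$ are concave and nonnegative on $[0,1]$. By Lemma \ref{lem_pair}, $h^++h^-\ge2f$.

Let $t_l$ be the sum of $|w_{il}|^2$ over the indices $i$ on the side of $k$ opposite to $l$. The $t_l$ with $l\le k$ form the diagonal of the Gram matrix of the columns of $W_{[k]^c,[k]}$. The $t_l$ with $l>k$ do the same for $W_{[k],[k]^c}$. The nonzero eigenvalues of both Gram matrices are the nonzero squared sines $s_{k,j}$ of the angles between $P_{[k]}$ and $P_{[k]}'$.

The diagonal of a Hermitian matrix is the image of its eigenvalues under a doubly stochastic matrix. Since the columns of $W$ are unit vectors, Jensen's inequality and $h^\pm(0)\ge0$ yield
\begin{align*}
 \sum_{i,l}c_k(i,l)\,|w_{il}|^2=\sum_lh_l(t_l)
 &\ge\sum_{l\le k}h^+(t_l)+\sum_{l>k}h^-(t_l)\\
 &\ge\sum_{j:\,s_{k,j}>0}\bigl(h^+(s_{k,j})+h^-(s_{k,j})\bigr)
 \ge2F(P_{[k]},P_{[k]}').
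\end{align*}
The last step also uses $f(0)=0$. Summing over $k\in\partial J$ and applying Lemma \ref{lem_budget} and \eqref{eqn_weighted} proves Theorem \ref{thm_main}. \qed

\section{Proof of Theorem \ref{thm_sharp}}

By Theorem \ref{thm_main}, the infimum is at least $F(P,P')$. For the converse we may assume $\beta>0$, since $f$ is continuous in $\beta$ and decreasing $\beta$ weakens \eqref{eqn_hyp}. The construction is a direct sum of $2\times2$ blocks like those that show the sharpness of the $\sin2\Theta$ theorem; see \cite[Remark 2.9]{Seelmann}.

Let $\theta_1,\ldots,\theta_N$ be the nonzero angles, and choose $N$ disjoint pairs of neighbors in $[r]$. Each pair has one index in $J$ and one outside. Let $R\in\RR^{r\times r}$ rotate the coordinate plane of the $j$th pair by $\theta_j$, for every $j$, and fix the other coordinates. Write $R_m=R\oplus I_{m-r}$ and $R_n=R\oplus I_{n-r}$. The projectors $S_J$ and $R_mS_JR_m^T$ have the same rank and principal angles as $P$ and $P'$. By the CS decomposition, there is a unitary $U\in\kk^{m\times m}$ with
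\[
 P=US_JU^H\qquad\text{and}\qquad P'=UR_mS_JR_m^TU^H.
\]

For $i\in[r]$, let $\lambda_i=\alpha\cdot\sharp\{k\in\partial J\mid k\ge i\}$. The two values in each chosen pair differ by $\alpha$. Define $\lambda'$ by moving the two values of the $j$th pair toward each other by equal amounts until they differ by
\[
 b_j=\max\{\beta,\alpha\cos2\theta_j\},
\]
and leaving the other values unchanged. All $\lambda_i'$ are nonnegative, and no value moves by more than $\frac12(\alpha-\beta)$. Hence $\lambda_i'-\lambda_{i'}'\ge\beta$ whenever $i\le k<i'\le r$ for some cut $k$.

For $t>0$, let $D_t$ and $D_t'$ be the $m\times n$ diagonal matrices with entries $(t+\lambda_i)/\sqrt2$ and $(t+\lambda_i')/\sqrt2$, respectively. Set
\[
 A_t=UD_t,\qquad B_t=UR_mD_t'R_n^T.
\]
Sorting the diagonal of $D_t'$ moves no entry across a cut. So $P_J(A_t)=P$ and $P_J(B_t)=P'$. The terms containing $t$ cancel in $A_t-B_t$, and a $2\times2$ computation in each plane gives
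\begin{align*}
 \|A_t-B_t\|_F^2&=\tfrac12\|\diag(\lambda)-R\diag(\lambda')R^T\|_F^2\\
 &=\tfrac14\sum_{j=1}^N\bigl(\alpha^2+b_j^2-2\alpha b_j\cos2\theta_j\bigr)=F(P,P').
\end{align*}
The last equality holds because $b_j$ is the minimizer in \eqref{eqn_f} for $s=\sin^2\theta_j$.

It remains to check \eqref{eqn_hyp}. For fixed $x>y$,
\begin{equation}\label{eqn_limit}
 \lim_{t\to\infty}g(t+x,t+y)=\sqrt2\,(x-y).
\end{equation}
At each cut $k<r$, the two gaps in \eqref{eqn_gaps} for $A_t$ and $B_t$ thus have limits at least $\alpha$ and $\beta$. At a possible cut $k=n<m$, both tend to infinity. For any $c>1$, the matrices $cA_t$ and $cB_t$ therefore satisfy \eqref{eqn_hyp} when $t$ is large. Their squared distance is $c^2F(P,P')$. Letting $c\to1$ finishes the proof. \qed

\section{Proof of Corollaries \ref{cor_harmonic}--\ref{cor_hermitian}}

Since $f$ is concave and $f(0)=0$, we have
\begin{equation}\label{eqn_chord}
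 f(s)\ge s\,f(1)=\tfrac14(\alpha+\beta)^2s\qquad(0\le s\le1).
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor_harmonic}]
By symmetry, assume that $\kappa_J(A)\le\kappa_J(B)$. Take $\alpha=\kappa_J(A)^{-1}$ and $\beta=\kappa_J(B)^{-1}$. Theorem \ref{thm_main} and \eqref{eqn_chord} give $d^c\le\frac{2}{\alpha+\beta}\|A-B\|_F$, which is \eqref{eqn_harmonic} for $\star=c$. The other two cases follow from $2\sin(\theta/2)\le\sqrt2\sin\theta$ and $\theta\le\frac\pi2\sin\theta$ on $[0,\frac\pi2]$.

The harmonic mean is increasing in both arguments, so the supremum is at most the stated value. For the reverse inequality, assume that $L\le L'$, and take $\alpha=1/L$ and $\beta=1/L'$. Choose $P$ and $P'$ whose only nonzero angle is $\pi/2$. Then $d^\star(P,P')=C_\star$. By Theorem \ref{thm_sharp}, $\|A-B\|_F$ can be arbitrarily close to $\frac12(\alpha+\beta)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_one}]
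Take $\alpha=\kappa_J(A)^{-1}$ and $\beta=0$ in Theorem \ref{thm_main}. Then $s_0=\frac12$ and $f(\sin^2\theta)=\frac14\alpha^2\sin^2(2\min\{\theta,\frac\pi4\})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_hermitian}]
Let $0<c<1$. For large $t$, the ordered eigendecompositions of $A+tI$ and $B+tI$ are SVDs. By \eqref{eqn_limit}, these matrices then satisfy \eqref{eqn_hyp} with $\alpha=c\sqrt2\,\delta_A$ and $\beta=c\sqrt2\,\delta_B$. Since $f_{\alpha,\beta}=2c^2f_{\delta_A,\delta_B}$, Theorem \ref{thm_main} gives the first inequality as $c\to1$. The second follows from \eqref{eqn_chord}.
\end{proof}

\end{document}
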